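# A Short Proof of the Local Convergence of an Inexact-Restoration Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the local convergence theorem of Birgin and Martínez for inexact restoration. The hypotheses are the original ones: the first derivatives are Lipschitz continuous and the iteration can be completed near a critical pair. If the forcing parameters tend to zero, or vanish, the same argument shows that the primal-dual iterates converge Q-superlinearly, or Q-quadratically, where the original result gives R-orders.

**Key words:** Nonlinear programming, inexact restoration, local convergence, order of convergence, nonisolated solutions.

## 1 Introduction

The subject of this note is the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\ x\in\Omega, \tag{1}$$

in which $\Omega\subset\mathbb R^n$ is closed and convex, and $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous first derivatives on $\Omega$.

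An inexact-restoration (IR) method ([1, 2]) alternates between a step that reduces infeasibility and a step that improves optimality along the linearized constraints. Birgin and Martínez ([3], Theorem 2.3) proved that, if their IR iteration can be completed at all points near a critical pair, then it converges locally and linearly to some critical pair. They need no constraint qualification, no second-order condition and no uniqueness of the solution. Their method was later applied to optimal control ([4, 5]).

Izmailov, Kurennoy and Solodov ([6]) analyzed IR as a perturbation of sequential quadratic programming, and Diffenderfer and Hager ([7]) proved quadratic convergence of a related two-phase method. These works rely on constraint qualifications and second-order sufficiency, so they do not cover the theorem of [3]. We know of no other proof of that theorem under its original hypotheses.

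The proof in [3] starts from four estimates for a single iteration. A $2\times2$ comparison matrix is then formed, and its spectral radius is used to obtain a monotone norm in which the residuals contract. A simultaneous induction on three inequalities keeps the iterates near the solution, and a Cauchy argument provides the limit.

Here we give the infeasibility a weight so large that restoration can do little harm to the optimality measure in comparison. A single scalar inequality results, which contains the linear, superlinear and quadratic cases, and neither the matrix nor the auxiliary norm is needed. Next, we center at each iterate a ball with radius proportional to its residual. These balls are nested, and this one fact gives well-definedness, convergence and the error estimate. It also shows that the residual is comparable to the distance to the limit, which turns the R-orders of [3] into Q-orders.

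The tools are classical. The elementary estimates (9), (15) and (16) below come from [3] and are proved again here. The weight is an instance of the diagonal scaling of a triangular matrix. The nested balls are a form of Kantorovich's majorization (see [8] for both) and express Caristi's inequality ([9]). Obtaining Q-orders at nonisolated solutions from an error bound is familiar from the work of Fischer ([10]).

Section 2 contains the complete proof. In Section 3 we check that the statement of [3] is recovered for every norm allowed there. Section 4 has some closing comments.

## 2 Local Convergence

Throughout, $f$ and $h$ are continuously differentiable on an open set containing $\Omega$. We write $\nabla h=(\nabla h_1,\dots,\nabla h_m)$ and $h'=\nabla h^T$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. We assume that, for all $x,y\in\Omega$,

$$\|\nabla f(y)-\nabla f(x)\|\le\gamma\|y-x\|,\qquad \|\nabla h(y)-\nabla h(x)\|\le\gamma\|y-x\|. \tag{2}$$

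Integration along the segment from $x$ to $y$ gives

$$\|h(y)-h(x)-h'(x)(y-x)\|\le\gamma\|y-x\|^2. \tag{3}$$

Let $P$ be the Euclidean projection onto $\Omega$, which is nonexpansive, and let

$$\nabla L(x,\lambda)=\nabla f(x)+\nabla h(x)\lambda,\qquad G(x,\lambda)=P(x-\nabla L(x,\lambda))-x.$$

Pairs $w=(x,\lambda)$ belong to $W=\Omega\times\mathbb R^m$ and are measured by $\|w\|=\|x\|+\|\lambda\|$. Neighborhoods are relative to $W$. A pair is *critical* if $h(x)=0$ and $G(x,\lambda)=0$.

The iteration of [3] has parameters $\theta,\eta\in[0,1)$ and $K_1,K_2,K_3>0$. We call $w^+=(z,\mu)\in W$ a *successor* of $w=(x,\lambda)\in W$ if, for some $y\in\Omega$ and with $g=\|G(y,\lambda)\|$,

$$\|h(y)\|\le\theta\|h(x)\|, \tag{4}$$

$$\|y-x\|\le K_1\|h(x)\|, \tag{5}$$

$$\|h'(y)(z-y)\|\le K_2\,g^2, \tag{6}$$

$$\|P(z-\nabla L(z,\lambda)-\nabla h(y)(\mu-\lambda))-z\|\le\eta\, g, \tag{7}$$

$$\|z-y\|+\|\mu-\lambda\|\le K_3\,g. \tag{8}$$

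The iteration *can be completed* at $w$ if $w$ has a successor.

Fix a critical pair $\bar w=(\bar x,\bar\lambda)$ and put

$$c=\max\{K_1,K_2,K_3\},\qquad M=2\|\bar\lambda\|+1,\qquad \ell=2+\gamma+\gamma M.$$

By (2) and the nonexpansiveness of $P$, if $x,y\in\Omega$ and $\|\lambda\|\le M$, then

$$\|G(y,\lambda)-G(x,\lambda)\|\le2\|y-x\|+\|\nabla L(y,\lambda)-\nabla L(x,\lambda)\|\le\ell\|y-x\|. \tag{9}$$

Given $\varepsilon\in(0,1]$, we define the residual

$$R(w)=\sigma\|h(x)\|+\|G(x,\lambda)\|,\qquad \sigma=c\ell/\varepsilon. \tag{10}$$

It is continuous and vanishes exactly at the critical pairs.

**Theorem 2.1.** Let $w^+$ be a successor of $w=(x,\lambda)$, where $\|\lambda\|\le M$, and let $q=\max\{\theta+\varepsilon\eta,\ \eta\}$. Then

$$\|w^+-w\|\le\beta R(w) \tag{11}$$

and

$$R(w^+)\le[\,q+CR(w)\,]\,R(w), \tag{12}$$

where $\beta=1+c$ and $C=(1+\sigma)(c+\gamma c^2)$.

**Proof.** Write $a=\sigma\|h(x)\|$ and $b=\|G(x,\lambda)\|$, so that $R(w)=a+b$. By (9) and (5),

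$$g\le b+c\ell\|h(x)\|=b+\varepsilon a\le R(w). \tag{13}$$

By (5) and (8),

$$\|w^+-w\|\le c\|h(x)\|+cg. \tag{14}$$

Since $c\le\sigma$, this proves (11).

By (3), (4), (6) and (8),

$$\|h(z)\|\le\|h(y)\|+\|h'(y)(z-y)\|+\gamma\|z-y\|^2\le\theta\|h(x)\|+(c+\gamma c^2)g^2. \tag{15}$$

The vectors projected in $G(z,\mu)$ and in (7) differ by $(\nabla h(y)-\nabla h(z))(\mu-\lambda)$. Hence, by (2) and (8),

$$\|G(z,\mu)\|\le\eta g+\gamma c^2g^2. \tag{16}$$

Adding $\sigma$ times (15) to (16) and using (13), we get

$$R(w^+)\le\theta a+\eta g+Cg^2\le(\theta+\varepsilon\eta)a+\eta b+CR(w)^2,$$

which proves (12). □

Now fix any $r$ with $\max\{\theta,\eta\}<r<1$, and take $\varepsilon$ so small that $q<r$. The next statement is the main theorem of [3].

**Theorem 2.2.** Assume that the iteration can be completed at every point of a neighborhood $U$ of the critical pair $\bar w$. Then $\bar w$ has a neighborhood $V$ such that, for $w_0\in V$ and however the successor $w_{k+1}$ of $w_k$ is chosen:

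(a) $w_k$ is defined and belongs to $U$ for all $k\ge0$;

(b) $R(w_{k+1})\le rR(w_k)$, and so $R(w_k)\le r^kR(w_0)$, for all $k\ge0$;

(c) $\{w_k\}$ converges to a critical pair $w_*$;

(d) for all $k\ge0$,

$$\|w_k-w_*\|\le\frac{\beta}{1-r}R(w_k)\le\frac{\beta r^k}{1-r}R(w_0).$$

**Proof.** Shrinking $U$, we may suppose that $\|\lambda\|\le M$ and $q+CR(w)\le r$ on $U$. Let

$$t(w)=\frac{\beta R(w)}{1-r},\qquad B(w)=\{u\in W \mid \|u-w\|\le t(w)\}.$$

If $w\in U$, then $R(w^+)\le rR(w)$ by (12). Together with (11), this gives

$$\|w^+-w\|+t(w^+)\le(1-r)t(w)+r\,t(w)=t(w),$$

and therefore

$$B(w^+)\subset B(w). \tag{17}$$

Define $V=\{w\in W\mid B(w)\subset U\}$. This set is a neighborhood of $\bar w$, because $t(w)\to0$ as $w\to\bar w$. It is contained in $U$ and, by (17), it contains all the successors of its points. This proves (a) and (b).

The nonempty compact sets $B(w_k)$ are nested, so they have a common point $w_*$, and (d) follows. Thus $w_k\to w_*$ and $R(w_*)=\lim R(w_k)=0$, which is (c). □

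The following result contains Theorems 2.4 and 2.5 of [3].

**Theorem 2.3.** Let $\{w_k\}$ be as in Theorem 2.2. Suppose that iteration $k$ satisfies (4) and (7) with $\theta_k\in[0,\theta]$ and $\eta_k\in[0,\eta]$ in place of $\theta$ and $\eta$.

(a) If $\theta_k\to0$ and $\eta_k\to0$, then $R(w_k)\to0$ and $w_k\to w_*$, both Q-superlinearly.

(b) If $\theta_k=\eta_k=0$ for all $k$, then both sequences converge Q-quadratically.

**Proof.** In Theorem 2.1, $R$ and $C$ do not depend on $\theta$ and $\eta$, and $q\le\theta+\eta$. Applying it with $\theta_k$ and $\eta_k$, we obtain

$$R(w_{k+1})\le[\,\theta_k+\eta_k+CR(w_k)\,]\,R(w_k). \tag{18}$$

This proves both assertions about $R(w_k)$.

Let $e_k=\|w_k-w_*\|$. By (2), $h$ and $\nabla L$, and hence $R$, are Lipschitz continuous on bounded subsets of $W$. Since $R(w_*)=0$, there is $\Lambda>0$ such that $R(w_k)\le\Lambda e_k$ for all $k$. By Theorem 2.2(d) and (18),

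$$e_{k+1}\le\frac{\beta}{1-r}R(w_{k+1})\le\frac{\beta\Lambda}{1-r}\,[\,\theta_k+\eta_k+C\Lambda e_k\,]\,e_k.$$

This proves both assertions about $w_k$. □

**Remark 2.1.** The restrictions $\theta_k\le\theta$ and $\eta_k\le\eta$ cost nothing. If $\theta_k,\eta_k\in[0,1)$ tend to zero, their suprema are smaller than 1 and may be taken as $\theta$ and $\eta$.

**Remark 2.2.** The limit $w_*$ may differ from $\bar w$. Take $\Omega=\mathbb R^2$, $f=0$ and $h(x)=x_1$. Then $y=z=(0,x_2)$ and $\mu=0$ satisfy (4)–(8) with $\theta=\eta=0$ and $K_1=K_2=K_3=1$. So Theorem 2.2 applies, although the critical pairs form a line and second-order sufficiency fails at each of them.

## 3 Other Residual Norms

Theorem 2.3 of [3] is stated for the residual

$$R_H(w)=\|v(w)\|_H,\qquad\text{where}\quad v(w)=\begin{pmatrix}\|h(x)\|\\ \|G(x,\lambda)\|\end{pmatrix},\quad H=\begin{pmatrix}\theta&0\\ c\ell&\eta\end{pmatrix}.$$

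Here $\|\cdot\|_H$ is a norm on $\mathbb R^2$ which is monotone ($0\le u\le v$ implies $\|u\|_H\le\|v\|_H$), and whose induced norm $\rho=\|H\|_H$ satisfies $\rho<r<1$. The entry $c\ell$ is the constant $c_5$ of [3]. The neighborhoods there are products of balls, and every neighborhood of $\bar w$ contains such a product.

The norm $\sigma|v_1|+|v_2|$ used in (10) is monotone and gives $\rho=\max\{\theta+\varepsilon,\eta\}\ge q$. So Section 2 proves the theorem of [3] with an explicit choice of the norm that is left unspecified there. Any other choice is handled by the same argument.

**Theorem 3.1.** Let $\|\cdot\|_H$ and $r$ be as above, and let $\beta_H$ satisfy

$$(c+c^2\ell)v_1+cv_2\le\beta_H\|v\|_H\quad\text{for all }v\ge0. \tag{19}$$

Then Theorems 2.2 and 2.3, under their respective hypotheses, hold with $R_H$ and $\beta_H$ in place of $R$ and $\beta$.

**Proof.** Let $w^+$ be a successor of $w=(x,\lambda)$, where $\|\lambda\|\le M$. By (14), the first inequality in (13), and (19),

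$$\|w^+-w\|\le c\|h(x)\|+cg\le\beta_HR_H(w).$$

In particular, $g\le\beta_HR_H(w)/c$. By (13), (15), (16) and $\eta<1$, we have, componentwise,

$$v(w^+)\le Hv(w)+(c+\gamma c^2)\,g^2\,(1,1)^T.$$

By monotonicity, $R_H(w^+)\le[\rho+C_HR_H(w)]R_H(w)$ for a constant $C_H$. Thus (11) and (12) hold for $R_H$, with $\rho<r$ in place of $q$, and the proof of Theorem 2.2 applies without change.

For Theorem 2.3, note that $\max\{\theta,\eta\}\le\rho<r$, so Section 2 applies with the same $r$. Intersect the two neighborhoods $V$. Each of $R$ and $R_H$ is bounded by a multiple of the other, so Q-superlinear and Q-quadratic convergence pass from $R(w_k)$ to $R_H(w_k)$. □

The constant $\beta$ constructed in [3] satisfies (19) with the larger coefficient $c+c^2\ell+cM$ for $v_1$. It is therefore an admissible $\beta_H$, and the error estimates of [3] are recovered with their original constant.

## 4 Conclusions

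With Lipschitz continuous derivatives, and provided that the iteration can be completed near a critical pair, the local theory of inexact restoration rests on two facts. A weighted sum of the feasibility and optimality residuals contracts, and the step is bounded by a multiple of that sum. The resulting inclusion of balls yields the theorem of [3]. Under the assumptions on the forcing parameters made there, it also yields Q-orders for the primal-dual iterates, even when the critical pairs are not isolated.

As in [3], the existence of successors is a hypothesis, to be verified for the methods that implement the two phases. The proof uses $f$ only through the Lipschitz mapping $\nabla f$. It therefore also covers the extension to variational problems suggested in [3], in which $\nabla f$ is replaced by any Lipschitz mapping from $\Omega$ to $\mathbb R^n$.
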